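# The Size of Cancellation-Free Spiking Networks for Switched Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking network stores a signed state as a difference of spike counts, and the counts can diverge while their difference stays stable. Cancellation circuits prevent this with two channels per coordinate. We ask how many channels are needed without cancellation, for an $m$-dimensional system that switches arbitrarily among $s\ge2$ modes and decays at rate $\delta$. The network must be linear, nonnegative, stable and exact, with weights that depend only on the current mode. Its readout may have any signs.

Put $L=(\log s)/\delta$. For fixed $s$ and $\delta$, we show that $O(m^{L/4+1})$ channels always suffice, and that rescaled Gaussian modes require $m^{L/4-1/2-o(1)}$ with high probability. Throughout the range $(\log s)/m\le\delta\le1$, the worst-case size is $\exp\Theta(L\log(2m/L))$. In particular, two modes can force exponentially many channels. For invariant polytopes the coefficient $1/4$ becomes $1/2$, and an invariant polytope that certifies the exact joint spectral radius of a Gaussian pair needs $\exp(m^{\Omega(1)})$ vertices with high probability.

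## 1 Introduction

Clark, Livezey, Chang and Bouchard [1] mapped linear dynamical systems (LDSs) onto the TrueNorth chip by splitting every signal into a positive and a negative rail. They found that the doubled system is stable only if the entrywise absolute value of the dynamics matrix is stable. They therefore added circuits that cancel opposing spikes. This raises the question of whether a better nonnegative code could do without cancellation.

For a time-invariant LDS it can. A stable filter is a difference of stable positive filters [2], and invariant polygons give a size that is linear in $m$ at a fixed stability margin (see also [3]). Decoders often change their dynamics over time, however, as in switching Kalman filters [4]. The same channels must then serve every sequence of modes.

Little seems to be known about the size this requires. Minimal positive realization is computationally hard even for one mode [5]. Invariant polytopes yield nonnegative codes, and the algorithms that find them [6] reach about 25 dimensions for general matrices but thousands for nonnegative ones [7]. Ahmadi and Jungers [8] showed that dimension alone does not bound the number of facets. That result gives no rate in terms of dimension and margin, and it does not cover codes that arise from no small polytope.

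We prove upper and lower bounds that apply to all linear nonnegative codes. They are governed by the entropy of the mode sequence during one time constant of the system. For $(\log s)/m\le\delta\le1$ they determine the logarithm of the worst-case size up to an absolute factor. For random modes and slowly vanishing margins they determine it asymptotically.

## 2 Methods

Logarithms are natural. Unmarked vector norms are Euclidean, and unmarked matrix norms are the induced operator norms. We consider the switched LDS
$$
x_t=A_{\sigma_t}x_{t-1}+u_t,\qquad x_0=0,\qquad \sigma_t\in\{1,\dots,s\},
$$
with modes $\mathcal A=(A_1,\dots,A_s)$ in $\mathbb R^{m\times m}$, where $m,s\ge2$. For a word $w=\sigma_1\cdots\sigma_t$, write $A_w=A_{\sigma_t}\cdots A_{\sigma_1}$. The empty word gives $I$. The joint spectral radius is
$$
\rho(\mathcal A)=\lim_{t\to\infty}\ \sup_{|w|=t}\|A_w\|^{1/t}.
$$
For every $\gamma>\rho(\mathcal A)$ there is a norm in which all modes have operator norm at most $\gamma$ [9]. We say that $\mathcal A$ has *margin* $\delta>0$ if $\rho(\mathcal A)\le e^{-\delta}$, and we put
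$$
L=\frac{\log s}{\delta}.
$$

A *nonnegative realization with $N$ channels* consists of entrywise nonnegative matrices $P_\sigma\in\mathbb R^{N\times N}$ and $B^\pm\in\mathbb R^{N\times m}$, and a real readout $C\in\mathbb R^{m\times N}$, such that
$$
CP_wB^\pm=\pm A_w\qquad\text{for every word }w. \tag{1}
$$
It is *stable* if the $P_\sigma$ have joint spectral radius less than one. Let $N(\mathcal A)$ be the least number of channels in a stable realization.

The corresponding spike counts obey
$$
n_t=P_{\sigma_t}n_{t-1}+B^+\mathrm{ReLU}(u_t)+B^-\mathrm{ReLU}(-u_t)+\epsilon_t .
$$
With rational weights and sufficiently long frames, the multiplication neurons of [1] keep the rounding error $\epsilon_t$ bounded. Stability then gives bounded counts for bounded inputs. By Eq. 1, the residual $Cn_t-x_t$ is bounded independently of the input amplitude.

We also consider *invariant polytopes*. These are polytopes $\mathcal K$ that contain the origin in their interior and satisfy $A_\sigma\mathcal K\subseteq\mathcal K$ for all $\sigma$. The unit ball of any polyhedral Lyapunov function is one. Let $V(\mathcal A)$ be the least number of vertices or facets, whichever is smaller, of an invariant polytope. Both $N(\mathcal A)$ and $V(\mathcal A)$ are at least $m$, and each is infinite if no such object exists.

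## 3 Results

### 3.1 Nonnegativity & stability under switching

The two-rail code of [1] uses
$$
P_\sigma=\begin{pmatrix}\mathrm{ReLU}(A_\sigma)&\mathrm{ReLU}(-A_\sigma)\\ \mathrm{ReLU}(-A_\sigma)&\mathrm{ReLU}(A_\sigma)\end{pmatrix}. \tag{2}
$$
The difference of the rails evolves under $A_\sigma$, and their sum evolves under $\mathrm{abs}(A_\sigma)$. If the common part of the rails is cancelled after each frame, $2m$ channels suffice for every stable family. Without cancellation, a dense mode of norm one can multiply the total count by about $\sqrt m$ in a single frame.

### 3.2 Recording the past & guessing the future

Extra channels allow this factor to be paid less often. A network can record the modes as they arrive and apply their product once per block. We record only the first half of each block. At its midpoint, the network computes the result for every possible second half, and it discards the wrong branches as the actual modes arrive. A block of length $\ell$ then needs about $ms^{\ell/2}$ channels.

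**Theorem 1.** *Every family of $s$ modes with margin $\delta$ satisfies*
$$
N(\mathcal A)\le440\,s\,m\,(196m)^{L/4},\qquad V(\mathcal A)\le88\,m\,(196m)^{L/2}.
$$

Appendix A gives the construction, including the readout in the middle of a block.

### 3.3 A test for all nonnegative realizations

The lower bounds rest on one inequality. It makes no assumption about the conditioning of the input and readout matrices.

**Lemma 2.** *Let $w$ be a random word with finite support, and let $X=X(w)$ be a real square matrix of fixed size. Suppose that $\alpha,\eta\ge0$ and*
$$
\mathbf E\,\bigl(|\langle v,Xu\rangle|-\alpha\bigr)_+\le\eta\qquad\text{for all unit vectors }u,v .
$$
*Then, whenever the sizes involved are finite,*
$$
\rho\bigl(\mathbf E[A_w\otimes X]\bigr)\le\alpha+\eta N(\mathcal A)^2,\qquad
\rho\bigl(\mathbf E[A_w\otimes X]\bigr)\le\alpha+\eta V(\mathcal A).
$$

The proof is in Appendix B. The idea is that the channels a spike occupies at the two ends of a block distinguish only $N^2$ cases. If every matrix coefficient of $X$ is small outside a rare set of words, these cases cannot cover the typical word.

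### 3.4 Random modes

The coefficients $1/4$ and $1/2$ in Theorem 1 are optimal, even for typical systems. Let $G=(G_1,\dots,G_s)$ be independent $m\times m$ matrices with independent $\mathcal N(0,1/m)$ entries. Let $\mathcal A_\delta=e^{-\delta}G/\rho(G)$, which has joint spectral radius exactly $e^{-\delta}$.

**Theorem 3.** *Fix $s\ge2$ and $\varepsilon>0$. There is $\beta>0$ such that, with probability tending to one as $m\to\infty$, the following hold for all $\delta\ge0$:*
$$
N(\mathcal A_\delta)\ge m^{(1-\varepsilon)L'/4-1/2},\qquad
V(\mathcal A_\delta)\ge m^{(1-\varepsilon)L'/2-1},\qquad
L'=\frac{\log s}{\delta+m^{-\beta}} .
$$

For fixed $s$ and $\delta>0$, the exponent of $m$ in $N(\mathcal A_\delta)$ is therefore asymptotically between $L/4-1/2$ and $L/4+1$. For two modes with joint spectral radius $0.99$, it lies between $16.7$ and $18.3$. If $s$ is fixed and $\delta\to0$ with $\delta=m^{-o(1)}$, then in probability
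$$
\log N(\mathcal A_\delta)\sim\tfrac14L\log m,\qquad \log V(\mathcal A_\delta)\sim\tfrac12L\log m. \tag{3}
$$

The difficulty is that the proof involves far more words than there are random entries, so their products cannot be treated as independent. We show that every sparse combination of them still has a small norm.

**Proposition 4.** *Fix $s\ge2$ and $0<\varepsilon\le1/10$. Put*
$$
q=\lceil1/\varepsilon\rceil,\qquad \ell_0=\lfloor m^{1/(100q)}\rfloor,\qquad k=\lfloor m^{1-3\varepsilon}\rfloor,\qquad K=m^\varepsilon .
$$
*With probability tending to one, both of the following hold.*

*(a) For every $j\le\ell_0$ and every real vector $c$ supported on at most $k$ words of length $j$, we have $\|\sum_wc_wG_w\|\le K\|c\|$.*

*(b) The matrix $s^{-1}\sum_\sigma G_\sigma\otimes G_\sigma$ has spectral radius at least $(4m^2)^{-1/\ell_0}$.*

Appendix C proves the proposition and deduces Theorem 3.

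### 3.5 Small margins & many modes

The next result allows the margin and the number of modes to vary with the dimension.

**Theorem 5.** *There are absolute constants $c_1,c_2>0$ such that, whenever $m,s\ge2$ and $(\log s)/m\le\delta\le1$,*
$$
c_1L\log\frac{2m}{L}\ \le\ \max_{\mathcal A}\ \log N(\mathcal A)\ \le\ c_2L\log\frac{2m}{L}.
$$
*The maximum is over families of $s$ modes with margin $\delta$. The lower bound is attained by modes of the form $e^{-\delta}O_\sigma$ with $O_\sigma$ orthogonal. The same statements hold for $V(\mathcal A)$.*

Thus two modes with margin $1/m$ can require $e^{\Omega(m)}$ channels, although both contract the Euclidean norm.

With unrestricted modes, even very strong damping does not help.

**Proposition 6.** *If the family of all matrices $\gamma O$, with $O$ orthogonal, has a stable nonnegative realization with $N$ channels, then $N\ge\exp(\gamma^2m/25)$.*

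The two-rail code is stable for this family when $\gamma<1/\sqrt m$. No code of polynomial size improves that gain by more than a factor $O(\sqrt{\log m})$. Appendix D contains both proofs.

### 3.6 Application to polyhedral Lyapunov functions

Invariant polytope algorithms [6, 7] certify a joint spectral radius by finding an invariant polytope for the normalized family. Theorem 3 with $\delta=0$ shows that, with high probability, every real polytope of this kind for a Gaussian pair has $\exp(m^{\Omega(1)})$ vertices and as many facets. This holds however the polytope is found.

Theorems 1 and 3 also separate the two kinds of certificate. For fixed $s$ and fixed $L>8$, a typical family has a stable nonnegative realization that is smaller than every invariant polytope by a power of $m$. In the regime of Eq. 3, the saving is $N=V^{1/2+o(1)}$.

## 4 Discussion

Lyapunov functions indexed by past or future modes appear in the path-complete framework [10], and our construction joins these two forms of memory. The entrywise maximum used to prove Lemma 2 was used by Blondel and Nesterov [11] to bound joint spectral radii. The rest of that lemma is related to the level-one inequalities of one-way communication complexity [12]. Proposition 4(a) is a finite-dimensional, sparse analogue of Haagerup's inequality [13] and of its version for circular elements [14]. The growth of unsigned weight is also the negativity cost of quasiprobability simulation [15].

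Two gaps remain. For fixed $\delta$, our bounds on the exponent of $N$ differ by the additive constant $3/2$. For Gaussian modes at very small margins, we prove a stretched exponential bound rather than an exponential one.

The model also matters. We treat exact linear realizations whose weights depend on the current mode alone. The lower bounds do not count the channels of networks that use nonlinear logic, or whose weights are recomputed from the mode history by an outside controller. Within the model, the cancellation circuit of [1] saves only a margin-dependent factor for one mode, and it can save an exponential factor for two.

# Appendix

## A Upper bounds

### A.i A polytope for long blocks

We use Barvinok's theorem [15, Theorem 1.1]. Let $j\ge1$ be an integer, and let $\tau>1$ satisfy
$$
(\tau-\sqrt{\tau^2-1})^j+(\tau+\sqrt{\tau^2-1})^j\ge6\binom{m+j}{j}^{1/2}.
$$
Then for every symmetric convex body $\mathcal B\subset\mathbb R^m$ there is a symmetric polytope $\mathcal Q$ with at most $8\binom{m+j}{j}$ vertices such that $\mathcal Q\subseteq\mathcal B\subseteq\tau\mathcal Q$.

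For $j\le m$ we have $\binom{m+j}{j}\le(2em/j)^j$. We may therefore take
$$
\tau=14\sqrt{m/j},\qquad n\le8(2em/j)^j, \tag{A.1}
$$
where $n$ is the number of vertices.

Let $\ell>(\log\tau)/\delta$ be an integer. Choose $\gamma>e^{-\delta}$ with $\tau\gamma^\ell<1$, and let $\mathcal B$ be the unit ball of a norm in which all modes have norm at most $\gamma$. Then
$$
A_w\mathcal Q\subseteq\tau\gamma^\ell\mathcal Q\qquad(|w|=\ell). \tag{A.2}
$$
It follows that the convex hull of the sets $A_w\mathcal Q$ with $|w|<\ell$ is invariant. Taking $\ell=\lfloor(\log\tau)/\delta\rfloor+1$ gives
$$
V(\mathcal A)\le2ns^{\ell-1}\le2n\tau^L. \tag{A.3}
$$

### A.ii The realization

Take $a=\lceil(\log\tau)/(2\delta)\rceil$ and $\ell=2a+1$. Let $F\in\mathbb R^{m\times n}$ have the vertices of $\mathcal Q$ as its columns. By Eq. A.2, each word of length $\ell$ has a matrix $S_w$ with
$$
A_wF=FS_w,\qquad \|S_w\|_{1\to1}\le\tau\gamma^\ell<1.
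$$

We first build a signed realization with three kinds of registers, indexed by words:

- past registers $x_p\in\mathbb R^n$ for $0\le|p|\le a$;
- future registers $y_r\in\mathbb R^n$ for $1\le|r|\le a$, with $y_\emptyset$ another name for $x_\emptyset$;
- output registers $z_r\in\mathbb R^m$ for $0\le|r|<a$.

Inputs enter $x_\emptyset$ through a right inverse of $F$. The readout is $\sum_pA_pFx_p+z_\emptyset$. Mode $\sigma$ performs the following transfers simultaneously and discards all other contents.

1. If $|p|<a$, move $x_p$ to $x_{p\sigma}$.
2. If $|p|=a$, send $S_{p\sigma r}x_p$ to $y_r$ for every $|r|=a$, and send $A_{p\sigma r}Fx_p$ to $z_r$ for every $|r|<a$.
3. Move $y_{\sigma r}$ to $y_r$, and move $z_{\sigma r}$ to $z_r$.

Start with $\xi$ in $x_\emptyset$ and apply a word $w$.

- If $|w|\le a$, then $x_w=\xi$ is the only occupied register.
- If $a<|w|<\ell$, the past registers are empty and $z_\emptyset=A_wF\xi$.
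- If $|w|=\ell$, the only occupied register is $x_\emptyset=S_w\xi$.

In each case the readout is $A_wF\xi$. By induction over blocks, this holds for all words.

Now replace every weight by its absolute value. Within $\ell$ steps, the content of any register is discarded or reaches $x_\emptyset$, with bounded gain. From there, each further block multiplies it by one matrix $\mathrm{abs}(S_w)$, whose $\ell^1$ operator norm is at most $\tau\gamma^\ell<1$. So the absolute-value system is stable.

Apply the doubling of Eq. 2 to this signed realization, split its input matrix into positive and negative parts, and read out the difference of the rails. The result is a stable nonnegative realization. There are at most $5s^a$ registers, each of dimension at most $n$, so
$$
N(\mathcal A)\le10ns^a\le10ns\,\tau^{L/2}. \tag{A.4}
$$

Taking $j=1$ in Eqs. A.1, A.3 and A.4 proves Theorem 1. Under the hypotheses of Theorem 5 we have $\log2\le\log s\le L\le m$, and taking $j=\lceil L\rceil$ proves its upper bounds. ∎

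## B Proof of Lemma 2

Take a stable realization with $N$ channels, and put $B=B^+$. Define
$$
\|x\|_*=\sup_w\|P_w\,\mathrm{abs}(x)\|_1,
$$
where the supremum is over all words. This is a norm, and in it every $P_w$ has operator norm at most one. Its induced operator norm is monotone on nonnegative matrices.

Let $M(i,j)=\sup_wP_w(i,j)$. The matrix whose only nonzero entry is $M(i,j)$ in position $(i,j)$ has norm at most one, by monotonicity. Hence $\|M\|_*\le N^2$.

View $T=\mathbf E[P_w\otimes X]$ as an $N\times N$ array of blocks $T_{ij}=\mathbf E[P_w(i,j)X]$. For unit vectors $u,v$,
$$
P_w(i,j)\,|\langle v,Xu\rangle|\le\alpha P_w(i,j)+M(i,j)\bigl(|\langle v,Xu\rangle|-\alpha\bigr)_+ .
$$
Therefore $\|T_{ij}\|\le Z(i,j)$, where $Z=\alpha\,\mathbf EP_w+\eta M$. The blocks of $T^R$ are then bounded in norm by the entries of $Z^R$, so
$$
\rho(T)\le\rho(Z)\le\|Z\|_*\le\alpha+\eta N^2 .
$$

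Apply Eq. 1 to the concatenation of $R$ independent copies of $w$. This gives
$$
\bigl(\mathbf E[A_w\otimes X]\bigr)^R=(C\otimes I)\,T^R\,(B\otimes I).
$$
Taking $R$-th roots of norms and letting $R\to\infty$ proves the first inequality. The signs of $B$ were not used.

Next suppose that an invariant polytope has $V$ vertices, forming the columns of $F$. Then $A_\sigma F=FP_\sigma$ for column-stochastic matrices $P_\sigma$. Take $C=F$, take $B$ to be a right inverse of $F$, and use the $\ell^1$ norm.

If instead the polytope is $\{x:Hx\le\mathbf 1\}$ with $V$ facets, linear programming duality gives $HA_\sigma=P_\sigma H$, where $P_\sigma\ge0$ has row sums at most one. Take $B=H$, take $C$ to be a left inverse of $H$, and use the $\ell^\infty$ norm.

In both cases $CP_wB=A_w$, and the entries of $M$ are at most one. Thus $M$ has norm at most $V$, and the same argument proves the second inequality. ∎

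## C Gaussian modes

We use the parameters of Proposition 4 and take $m$ large. For a vector $c$ indexed by words of length $j$, write $f_c(G)=\sum_wc_wG_w$.

### C.i One sparse polynomial

Fix $1\le j\le\ell_0$ and a unit vector $c$ with at most $k$ nonzero entries, and write $f=f_c(G)$. We show that, uniformly in these choices,
$$
\mathbf P(\|f\|>K/4)\to0. \tag{C.1}
$$
The proof is a moment count in the manner of [16].

Expand $\mathrm{tr}(ff^T)^q$. Each term has $n=2qj$ Gaussian factors. We place them at *positions* around a circle, which is divided into $2q$ *arcs*, one for each copy of $f$ or $f^T$. The matrix indices sit at the $n$ *corners* between positions. Each position has a row end and a column end.

Wick's formula gives a sum over pairings $\pi$ of the positions. A pair identifies its two mode labels, its two row ends and its two column ends. If $v(\pi)$ is the number of resulting classes of corners, then
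$$
\mathbf E\,\mathrm{tr}(ff^T)^q=\sum_\pi m^{v(\pi)-n/2}\,c(\pi).
$$
Here $c(\pi)$ is the contraction of $2q$ copies of the tensor $c$ along $\pi$. Put $g=n/2-v(\pi)+1$, and let $J$ be the number of arcs that contain both positions of some pair.

*The coefficient satisfies $|c(\pi)|\le m^{J/2}$.* First perform the contractions inside each of these $J$ arcs. Each resulting tensor has Euclidean norm at most $\|c\|_1\le\sqrt m$. Every remaining label belongs to two different tensors. Contracting two tensors along all their common labels gives a tensor whose norm is at most the product of their norms, by Cauchy–Schwarz. Repeating this proves the bound.

*The cycle rank satisfies $g\ge J$.* Form a multigraph whose vertices are the corner classes and whose edges are the pairs. The circle is a closed walk that traverses each edge twice. So the graph is connected, and $g$ is its cycle rank.

Choose one internal pair in each of the $J$ arcs. Its edge is traversed twice in the same direction. The part of the arc between these traversals joins the endpoints of that edge and uses none of the chosen edges. Deleting all $J$ edges therefore leaves the graph connected, which gives $g\ge J$.

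*At most $n^{18g+25q}$ pairings have a given $g$.* A corner forms a class by itself only if its two ends are matched to each other. They must then have the same type, which happens only at the $2q$ junctions between arcs. Also,
$$
\sum_{\text{classes}}(\text{size}-2)=n-2v(\pi)=2g-2 .
$$
Hence at most $3(2g-2+2q)+2q\le6g+8q$ corners lie in classes of size different from two.

Suppose the corner between positions $t$ and $t+1$ lies in a class of size two. Then $\pi(t)$ determines the other corner of that class, and the remaining end at that corner determines $\pi(t+1)$. So $\pi$ is determined by $\pi(1)$ and at most $6g+8q$ pairs $(t,\pi(t+1))$. There are at most $n(n^2+1)^{6g+8q}\le n^{18g+25q}$ possibilities.

These three facts give
$$
\mathbf E\|f\|^{2q}\le m\,n^{25q}\sum_{g\ge0}\Bigl(\frac{n^{18}}{\sqrt m}\Bigr)^g=O_q(m^{5/4}).
$$
Since $K^{2q}\ge m^2$, Markov's inequality proves Eq. C.1.

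### C.ii All sparse polynomials

Let $E_j$ be the set of tuples for which the bound in Proposition 4(a) holds at all lengths up to $j$. The set $E_0$ contains every tuple.

Let $G,G'\in E_{j-1}$, let $c$ be as above, and let $u,v$ be unit vectors. Telescoping gives
$$
\langle v,(f_c(G)-f_c(G'))u\rangle=\sum_{i=1}^j\sum_\sigma\langle G_\sigma-G'_\sigma,\,Y_{i,\sigma}\rangle_F,
$$
where
$$
Y_{i,\sigma}=\sum_{|p|=i-1,\ |r|=j-i}c_{p\sigma r}\,(G_r^Tv)(G'_pu)^T .
$$
At most $k$ prefixes and $k$ suffixes occur. By the definition of $E_{j-1}$, the matrix with columns $G_r^Tv$ has norm at most $K$, and so does the matrix with columns $G'_pu$. Thus $\sum_\sigma\|Y_{i,\sigma}\|_F^2\le K^4$ for each $i$.

It follows that $\|f_c\|$ is $jK^2$-Lipschitz on $E_{j-1}$, in the Frobenius distance between tuples. Extend it to all tuples with the same Lipschitz constant. If $\mathbf P(E_{j-1})\ge0.9$, Eq. C.1 shows that the extension has median at most $K/4$. Gaussian concentration then gives
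$$
\mathbf P\bigl(E_{j-1}\cap\{\|f_c\|>K/2\}\bigr)\le2\exp\Bigl(-\frac{m}{32j^2K^2}\Bigr).
$$

There are at most $s^{jk}$ possible supports. The unit sphere on each has a $1/2$-net of size at most $5^k$, and a bound of $K/2$ on the net gives a bound of $K$ on the sphere. Hence
$$
\mathbf P(E_{j-1}\setminus E_j)\le2(5s^j)^k\exp\Bigl(-\frac{m^{1-2\varepsilon}}{32j^2}\Bigr)\le e^{-\sqrt m},
$$
because $j\le m^{\varepsilon/100}$ and $k\le m^{1-3\varepsilon}$. By induction, $E_{\ell_0}$ fails with probability at most $\ell_0e^{-\sqrt m}$. This proves part (a).

### C.iii Mean-square growth

Put $j=\ell_0$ and
$$
Y(G)=\Bigl(s^{-j}\sum_{|w|=j}(\mathrm{tr}\,G_w)^2\Bigr)^{1/2}.
$$
All Wick terms in $\mathbf E(\mathrm{tr}\,G_w)^2$ are nonnegative, and the pairing of corresponding positions contributes one. So $\mathbf EY^2\ge1$.

Almost everywhere, $\nabla Y=s^{-j/2}\nabla\,\mathrm{tr}f_c$, where $c$ is the unit vector proportional to $(\mathrm{tr}\,G_w)_w$ and is held fixed. The derivative of $\mathrm{tr}f_c$ with respect to $G_\sigma$ is
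$$
\sum_{i=1}^j\Bigl(\sum_{|p|=i-1,\ |r|=j-i}c_{p\sigma r}\,G_pG_r\Bigr)^T .
$$
For fixed $i$ and $\sigma$, the inner sum runs over distinct words of length $j-1$. Split it into at most $2s^j/k$ pieces with at most $k$ terms each. On $E_{\ell_0}$, part (a) and Cauchy–Schwarz give
$$
\|\nabla Y\|_F\le jK\sqrt{2m/k}.
$$

Everywhere, $\|\nabla Y\|_F\le j\sqrt m\,\Gamma^j$, where $\Gamma=\max(1,\|G_1\|,\dots,\|G_s\|)$. The standard tail bound for the norm of a Gaussian matrix gives $\mathbf E\Gamma^{4j}\le se^{O(j)}$. By the Gaussian Poincaré inequality,
$$
\mathrm{Var}\,Y\le\frac1m\mathbf E\|\nabla Y\|_F^2\le\frac{2j^2K^2}{k}+j^2\bigl(se^{O(j)}\,\ell_0e^{-\sqrt m}\bigr)^{1/2}\longrightarrow0 .
$$
Thus $Y\ge1/2$ with probability tending to one.

Let $\rho_2$ be the spectral radius in part (b). Then
$$
Y^2=\mathrm{tr}\Bigl(s^{-1}\sum_\sigma G_\sigma\otimes G_\sigma\Bigr)^j\le m^2\rho_2^{\,j},
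$$
which proves part (b). ∎

### C.iv Proof of Theorem 3

Assume the conclusions of Proposition 4. Applying part (a) to single words gives $\rho(G)\le K^{1/\ell_0}$. Together with part (b), this gives
$$
\rho_2/\rho(G)\ge e^{-\delta_0},\qquad \delta_0=\frac{3\log m}{\ell_0}.
$$

Suppose that $N=N(\mathcal A_\delta)$ is finite, and put $\ell=\lceil\log_s(kN^2)\rceil$. We claim that
$$
\ell\ge\frac{(1/2-3\varepsilon)\log m}{\delta+\delta_0}. \tag{C.2}
$$
The right side is at most $\ell_0/6$, so we may assume $\ell\le\ell_0$.

Let $w$ be uniform among the words of length $\ell$, and take $X=G_w$. Fix unit vectors $u,v$. By part (a) and duality, the squares of any $k$ or fewer of the numbers $\langle v,G_wu\rangle$ sum to at most $K^2$. So fewer than $k$ of these numbers exceed $K/\sqrt k$ in absolute value, and their absolute values sum to at most $K\sqrt k$.

Lemma 2 therefore applies with $\alpha=K/\sqrt k$ and $\eta=K\sqrt k\,s^{-\ell}$. It gives
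$$
e^{-(\delta+\delta_0)\ell}\le\Bigl(\frac{e^{-\delta}\rho_2}{\rho(G)}\Bigr)^\ell\le\frac{2K}{\sqrt k}\le m^{-1/2+3\varepsilon},
$$
which proves Eq. C.2.

Finally, $mN^2\ge skN^2\ge s^\ell$. Also $\delta_0\le m^{-\beta}$ for $\beta=1/(200q)$. This gives the stated bound on $N$ with $6\varepsilon$ in place of $\varepsilon$, which suffices because $\varepsilon$ is arbitrary. Replacing $N^2$ by $V(\mathcal A_\delta)$ throughout gives the bound for polytopes. ∎

## D Orthogonal modes

For a random orthogonal matrix $X$, the matrix $\mathbf E[X\otimes X]$ fixes $\sum_ie_i\otimes e_i$. So its spectral radius is one. We also use the spherical cap bound: for a Haar orthogonal $d\times d$ matrix $U$ and unit vectors $u,v$,
$$
\mathbf P(|\langle v,Uu\rangle|>z)\le2e^{-dz^2/2}. \tag{D.1}
$$

### D.i Proof of Proposition 6

Round a Haar matrix to a finite net, and apply Lemma 2 to the corresponding finite family of modes. Letting the mesh tend to zero gives $\gamma\le\alpha+2N^2e^{-m\alpha^2/2}$ for every $\alpha>0$. Take $\alpha=\sqrt{6(\log N)/m}$. Since $N\ge m\ge2$, we obtain
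$$
\gamma\le\alpha+2/N\le5\sqrt{(\log N)/m}. \qquad ∎
$$

### D.ii Short words with small coefficients

**Lemma 7.** *There are absolute constants $c_0,\kappa>0$ with the following property. If $\max(1,\log m)\le k\le c_0m$, there are orthogonal $m\times m$ matrices $O_1,O_2$ and a random word $w$ of fixed length at most $\kappa k$ such that every $O_w$ preserves one fixed nonzero subspace. The restriction $X$ of $O_w$ to this subspace satisfies*
$$
\mathbf P\bigl(|\langle v,Xu\rangle|>(k/m)^{1/6}\bigr)\le9e^{-k}\qquad\text{for all unit }u,v .
$$

*Proof.* Kassabov [17] proved that the symmetric groups have generating sets of bounded size whose Cayley graphs form an expander family. We use this through lazy random walks. There are absolute constants $r_0$ and $\lambda<1$ such that each symmetric group has a step distribution supported on at most $r_0$ elements with the following property. In every orthogonal representation, the average after $b$ steps is within $\lambda^b$ of the uniform average in operator norm.

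Put $r=r_0+2$ and $d=2\lfloor m/(2r)\rfloor$. We first work in $\mathbb R^d$ with uniform permutations, and then replace them by short walks.

*Random signs.* Let $D_0$ be diagonal, with half of its entries equal to $1$ and half equal to $-1$. Let $W=\Pi D_0\Pi'$, where $\Pi,\Pi'$ are independent uniform permutation matrices. Then $W^T$ has the same law as $W$. Moreover $W=D\Pi''$, where $D$ is a uniform balanced sign matrix independent of the permutation $\Pi''$.

Generate $D$ by choosing a random perfect matching and giving each matched pair opposite signs, independently across pairs. Hoeffding's inequality gives
$$
\mathbf P\Bigl(\Bigl|\sum_ia_iD_{ii}\Bigr|>z\Bigr)\le2e^{-z^2/(4\|a\|^2)} .
$$
Let $\|x\|_{(t)}$ be the Euclidean norm of the $t$ coordinates of $x$ that are largest in absolute value. The other coordinates are at most $\|x\|_{(t)}/\sqrt t$ in absolute value. Treating the two groups separately gives, for every unit vector $y$,
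$$
\mathbf P\bigl(|\langle x,Wy\rangle|>3\|x\|_{(t)}\bigr)\le2e^{-t}. \tag{D.2}
$$

*Spreading.* Put $t_0=\lceil3k\rceil$ and $t=\lceil2t_0\log(5ed/t_0)\rceil$. For small $c_0$ we have $t_0\le t\le d$. By Eq. D.1 and a union bound over nets of $t$-sparse unit vectors, some orthogonal matrix $U$ has all its $t\times t$ submatrices of norm at most
$$
\zeta=O\Bigl(\sqrt{t\log(ed/t)/d}\Bigr)=O\Bigl(\sqrt{k/m}\,\log(m/k)\Bigr).
$$
Fix such a $U$, and put $\alpha=(k/m)^{1/6}$. For small $c_0$ we have $18\zeta\le\alpha^2$.

Every $t_0$-sparse unit vector $z$ satisfies $\|U^Tz\|_{(t)}\le\zeta$. Take a $1/2$-net of these vectors on each support, with at most $(5ed/t_0)^{t_0}\le e^{t/2}$ points in total. Applying Eq. D.2 to the net shows that $\|UWu\|_{(t_0)}\le6\zeta$, except with probability $2e^{-t_0}$. A second application, to an independent copy $W'$, gives
$$
\mathbf P\bigl(|\langle v,W'UWu\rangle|>\alpha^2\bigr)\le4e^{-3k}. \tag{D.3}
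$$

*Short walks.* Obtain $X$ from $W'UW$ by replacing its four uniform permutations with independent walks of length $b=\lceil3k/\log(1/\lambda)\rceil$. For every integer $q\ge1$,
$$
\langle v,Xu\rangle^{2q}=\langle v^{\otimes2q},X^{\otimes2q}u^{\otimes2q}\rangle .
$$
Each replacement changes the expectation of this quantity by at most $\lambda^b\le e^{-3k}$. By Eq. D.3,
$$
\mathbf E\langle v,Xu\rangle^{2q}\le\alpha^{4q}+8e^{-3k}.
$$
Since $2\log(1/\alpha)\le k$, we can choose $q$ with $e^{-2k}\le\alpha^{2q}\le e^{-k}$. Markov's inequality then gives the required bound $9e^{-k}$.

*Two generators.* The matrix $X$ is a product of $4b+3$ matrices from a list $g_0,\dots,g_{r-1}$, which consists of the permutation steps, $D_0$ and $U$. Choose $r$ disjoint coordinate blocks of dimension $d$ in $\mathbb R^m$. Let $O_1$ shift the blocks cyclically, and let $O_2$ act as $g_i$ on block $i$. Both fix the remaining coordinates.

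The product $O_1^{r-i}O_2O_1^i$ has length $r+1$ and acts on block $0$ as $g_i$. So $X$ is the restriction to block $0$ of a word of length $(r+1)(4b+3)\le\kappa k$. ∎

### D.iii The lower bound in Theorem 5

Put $y=L/m\le1$ and $k=cL\log(2/y)$, where $c>0$ is a small absolute constant. If $k<11\log m$, the bound $N(\mathcal A)\ge m$ already gives $\log N(\mathcal A)\ge k/11$ for every family.

Otherwise Lemma 7 applies, because $k/m=cy\log(2/y)\le2c\sqrt y\le c_0$. Let
$$
h=\lfloor\log_2(s+2)\rfloor-1\ge\max\bigl(1,(\log s)/3\bigr).
$$
There are at most $s$ nonempty binary words $p$ of length at most $h$. Take the matrices $e^{-\delta}O_p$ as the modes, with repetitions if necessary.

The random word of Lemma 7 splits into a fixed number $\ell\le1+3\kappa k/\log s$ of these modes. With $\alpha=(k/m)^{1/6}$, Lemma 2 gives
$$
e^{-\delta\ell}\le\alpha+9e^{-k}N(\mathcal A)^2 .
$$
Since $\delta\le1$, we have
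$$
e^{-\delta\ell}\ge e^{-1}(y/2)^{3\kappa c},\qquad \alpha\le(2c)^{1/6}y^{1/12}.
$$
For sufficiently small $c$, these imply $e^{-\delta\ell}\ge2\alpha$ for all $y\le1$. Also $\alpha\ge m^{-1/6}\ge e^{-k/6}$. Therefore
$$
N(\mathcal A)^2\ge\alpha e^k/9\ge e^{5k/6}/9 .
$$
As $k\ge11\log2$, this gives $\log N(\mathcal A)\ge k/4$. The second inequality of Lemma 2 gives the same conclusion for $V(\mathcal A)$. ∎
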